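\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{eg}{Example}

\newcommand{\HH}{\mathbb{H}_2}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\F}{\mathcal{F}_\alpha(Q)}
\newcommand{\G}{\mathbf{G}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\s}{\mathsf{s}}
\newcommand{\ts}{\tilde{\mathsf{s}}}
\newcommand{\dist}{\mathrm{dist}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Minimax Density Estimation from a Sparse Hyperbolic Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
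We determine the minimax rate for estimating the angular density of the nodes of a scale-free hyperbolic random graph when only the graph is observed. Let the graph have $n$ nodes, degree exponent $\gamma>2$, temperature $T\in(0,1)$, and a mean degree that is $n^{o(1)}$ and grows faster than $\log n$. Put $\kappa=\max\{3-\gamma,\,2-1/T\}$. If $\kappa>0$, the rate at smoothness $\alpha\ge1$ is $n^{-\alpha\kappa/(2\alpha+\kappa)+o(1)}$, and in the supremum norm we find it up to a constant factor. It is always polynomially slower than the rate from observed points. If $\kappa<0$, no estimator is consistent. A kernel density estimator attains the rate, adaptively in $\alpha$, after an embedding built from cross-ratios. The same rate governs the comparison of two networks.
\end{abstract}

\tableofcontents

\section{Introduction}

Many data sets that are modelled as samples from the hyperbolic plane $\HH$ reach the statistician as graphs. In the model of Krioukov et al.\ \cite{Krioukov}, the nodes of a network are hidden points in a large hyperbolic disk, and nearby points tend to be joined. The resulting graphs are sparse and clustered, and their degrees follow a power law. The radial coordinate of a node is reflected in its degree. The angular coordinate records which other nodes it resembles. In maps of the Internet and of other real networks the angles are far from uniform, and the peaks of their density are interpreted as communities \cite{Boguna,Zuev}.

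When the points themselves are observed, the kernel density estimator (KDE) of Asta \cite{Asta} converges at the Euclidean rate on every symmetric space of non-compact type, and that rate is minimax \cite{Asta-lower}. The motivation for that estimator was network inference. Asta and Shalizi \cite{AS} embed a graph in $\HH$, apply the KDE to the embedded points, and compare two networks through the two estimates. This raises a question that the theory for observed points does not answer: how accurately does the graph determine the density?

Earlier work covers parts of this procedure. Consistency of the maximum likelihood embedding, and of a density estimate based on it, is studied in \cite{SA} for a node density that does not vary with $n$. The model of \cite{Krioukov} is explicitly left open there. Convergence rates for the embedding are obtained in \cite{LXZ} when latent distances stay bounded. For scale-free networks there are practical embedding methods \cite{Blasius,Mercator,Gong}. Recovery of distances and of sampling densities in other geometric graphs is treated in \cite{HJM,Paolino}. Closest to the phenomenon found here is the numerical observation in \cite{Soft} that very different angular distributions produce almost the same degrees and clustering once the hidden degrees are adjusted. We know of no earlier minimax bound, upper or lower, for a nonparametric node density in the scale-free model.

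This paper finds the minimax rate for the angular density. The law of the radius given the angle is unknown and is subject only to power-law bounds. For degree exponent $\gamma$, temperature $T$ and smoothness $\alpha$, the rate is
$$n^{-\alpha\kappa/(2\alpha+\kappa)+o(1)},\qquad \kappa=\max\{3-\gamma,\;2-1/T\},$$
provided that $\kappa>0$ [Corollary \ref{cor:rate}]. Observed points would give the same formula with $\kappa=1$, whereas a network always has $\kappa<1$. For $\kappa<0$ consistent estimation is impossible [Theorem \ref{thm:lower}].

The reason is an approximate symmetry. Move the angles by any diffeomorphism of the circle, and shift the radii to compensate for the local stretching. The probabilities of edges between nearby angles hardly change. Almost all of the information that separates this motion from an isometry lies in the edges that span a wide angle, and there are only $n^{\kappa+o(1)}$ of those.

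To use that information we exploit the logistic form of the edge probabilities. For four nodes, the relative odds of two particular edge patterns are a power of the cross-ratio of the four angles, and the radii cancel. We first recover the angles up to an unknown bi-Lipschitz map of the circle. We then remove that map by matching cross-ratios at all dyadic scales. A KDE applied to the resulting angles is minimax, with a bandwidth much larger than the classical one [Theorem \ref{thm:upper}].

Several ingredients come from elsewhere. The cancellation is that of the tetrad logit \cite{Charbonneau,Graham}. Merging neighboring nodes by adding powers of their weights is the geometric renormalization of \cite{Renorm}. Common neighbors are used to locate nodes in \cite{Blasius}. The description of a circle homeomorphism by nested cross-ratios is that of shear coordinates \cite{Penner}. The exponent in our rate has the same form as in regression with long-range dependent errors \cite{HallHart}.

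\section{Preliminaries}

We recall the KDE on the circle, describe the network model, and explain the role of cross-ratios. We then state the results.

\subsection{Kernel density estimation}

Let $\TT=\R/\Z$, with distance $|\theta-\theta'|\in[0,1/2]$. Fix $\bar\alpha\ge1$ and a Lipschitz kernel $K$, supported in $[-1,1]$, with $\int K=1$ and $\int x^kK(x)\,dx=0$ for integers $1\le k<\bar\alpha$. For $h\le1/4$, regard $K_h(x)=h^{-1}K(x/h)$ as a function on $\TT$. The KDE of a sample $\theta_1,\ldots,\theta_n$ is $n^{-1}\sum_iK_h(x-\theta_i)$.

Throughout, $1\le\alpha\le\bar\alpha$. The H\"older norm $\|\cdot\|_{C^\alpha}$ controls the derivatives up to order $k=\lceil\alpha\rceil-1$ and the $(\alpha-k)$-H\"older constant of the last of them. For a density of this smoothness, the KDE has uniform error of order
\begin{equation}\label{eq:classical}
h^\alpha+\sqrt{\frac{\log n}{nh}} .
\end{equation}
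The best choice of $h$ gives the minimax rate $(\log n/n)^{\alpha/(2\alpha+1)}$ \cite{GN}.

\subsection{Hyperbolic networks}

Write a point of $\HH$ as $x=(r,\theta)$, where $r$ is its distance from the origin and $2\pi\theta$ is its polar angle. Fix $\gamma>2$ and $T\in(0,1)$, and a sequence $\nu=\nu_n\ge1$ with $\nu=n^{o(1)}$. Put
$$a=\gamma-1,\qquad b=1/T,\qquad \ell=\nu/n,\qquad R=2\log(1/\ell).$$
Draw $X_i=(r_i,\theta_i)$, $1\le i\le n$, independently from a density $f$. Given these points, join each pair $i,j$ independently with probability $p(X_i,X_j)$, where
\begin{equation}\label{eq:link}
p(x,x')=\frac{1}{1+e^{(\dist(x,x')-R)/(2T)}} .
\end{equation}
Only the graph is observed. The \emph{weight} of $x$ is $w=e^{(R-r)/2}\le1/\ell$. The \emph{angular density} $g$ is the density of $\theta$ under $f$.

For $Q>1$, let $\F$ consist of the densities $f$ supported in $\{r\le R\}=\{w\ge1\}$ such that $\|\log g\|_{C^\alpha}\le Q$ and, for almost every $\theta$,
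\begin{equation}\label{eq:tails}
\PP(w\ge t\mid\theta)\le Qt^{-a}\quad(t\ge1),\qquad
\PP(w\ge t\mid\theta)\ge Q^{-1}t^{-a}\quad(1\le t\le\ell^{-3/4}).
\end{equation}
The law of the weight may depend on the angle in any measurable way. A node of weight $w$ has expected degree of order $\nu w$. Thus the mean degree is of order $\nu$, and $\gamma$ is the exponent of the degree distribution.

\begin{eg}\label{eg:quasi}
In \cite{Krioukov}, the angle is uniform and the radius is independent of it, with density proportional to $\sinh(ar/2)$ on $[0,R]$. This law belongs to $\F$ for large $n$. It still does when the uniform density is replaced by any $g$ with $\|\log g\|_{C^\alpha}\le Q$.
\end{eg}

Set $\beta=\min\{a,b\}$, so that $\kappa=2-\beta<1$, and define
$$N=n^2\ell^\beta(\log n)^\sigma=n^\kappa\nu^\beta(\log n)^\sigma,\qquad
\sigma=\begin{cases}0,&b<a,\\ 1,&b>a,\\ 2,&b=a.\end{cases}$$
By Lemma \ref{lem:odds} below, $N$ is the order of the expected number of edges with $|\theta_i-\theta_j|\ge1/4$. It will play the role of the sample size.

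\subsection{Cross-ratios}

The isometry group $\G$ of $\HH$ acts on the boundary circle $\TT$ by M\"obius transformations and their compositions with a reflection. The action is simply transitive on ordered triples of distinct points. Moving all nodes by an isometry does not change the law of the graph, so we estimate $g$ up to this action. Write $\iota_*g$ for the push-forward of $g$ by $\iota\in\G$. Our loss is
$$\D(g',g)=\min\Big\{1,\;\inf_{\iota\in\G}\|\log g'-\log\iota_*g\|_\infty\Big\},$$
with the value $1$ if either function fails to be positive. Push-forwards preserve $\|\log g'-\log g\|_\infty$. Hence $\D$ is symmetric and satisfies the triangle inequality.

Let $\s(\theta,\theta')=|\sin\pi(\theta-\theta')|$. For four points $t_1,\ldots,t_4\in\TT$, write $\s_{jk}=\s(t_j,t_k)$ and define the logarithmic \emph{cross-ratio}
$$\lambda(t_1,t_2,t_3,t_4)=\log\frac{\s_{14}\s_{23}}{\s_{13}\s_{24}} .$$
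It is invariant under $\G$. If the points are in cyclic order, in either direction, then Ptolemy's theorem gives $\lambda<0$ and
\begin{equation}\label{eq:ptolemy}
e^{-\lambda}-1=\frac{\s_{12}\s_{34}}{\s_{14}\s_{23}} .
\end{equation}

\begin{eg}\label{eg:tetrad}
The odds $p/(1-p)$ of an edge are approximately $(\ell ww'/\s(\theta,\theta'))^b$. Consider the four possible edges between nodes $\{1,2\}$ and nodes $\{3,4\}$. The probability of seeing exactly the edges $13,24$, divided by the probability of seeing exactly the edges $14,23$, is then approximately $e^{b\lambda(\theta_1,\theta_2,\theta_3,\theta_4)}$, whatever the four weights are.
\end{eg}

\subsection{Network kernel density estimation}

Section \ref{sec:impl} constructs angles $\hat\theta_1,\ldots,\hat\theta_n$ from the graph. The construction uses $\gamma,T,\nu$ and $Q$, but not $\alpha$. The \emph{network KDE} with bandwidth $h$ is
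$$\hat g_h(x)=\frac1n\sum_{i=1}^nK_h(x-\hat\theta_i).$$

The letters $C,c$ denote positive constants that depend only on $\gamma,T,Q,\bar\alpha,K$, and $\asymp$ denotes equality up to such constants. All statements are for sufficiently large $n$. When $\kappa>0$, put
$$\epsilon=\sqrt{\frac{\log n}{N}},\qquad \rho_n=\left(\frac{\log n}{N}\right)^{\alpha/(2\alpha+\kappa)} .$$

\subsection{Main theorems}

The following results are proved in Section \ref{sec:proofs}.

\begin{thm}\label{thm:upper}
Let $\kappa>0$, $\nu/\log n\to\infty$ and $f\in\F$. With probability at least $1-1/n$ there is an $\iota$, in a compact subset of $\G$ depending only on $\gamma,T,Q$, for which the following hold.
\begin{enumerate}
\item[(a)] There is a $C$-bi-Lipschitz homeomorphism $\phi(x)=x+e(x)$ of $\TT$, with $e:\TT\to\R$, such that $|\hat\theta_i-\phi(\iota\theta_i)|\le C\ell w_i$ for all $i$, and
$$\|e\|_\infty\le C\epsilon,\qquad \sup_{|x-x'|\le H}|e(x)-e(x')|\le C\epsilon H^{1-\kappa/2}\quad\text{for all }H\ge n^{-1/2}.$$
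\item[(b)] For all $h\in[n^{-1/2},1/4]$,
\begin{equation}\label{eq:risk}
\|\hat g_h-\iota_*g\|_\infty\le C\left(h^\alpha+\sqrt{\frac{\log n}{Nh^\kappa}}\right).
\end{equation}
\end{enumerate}
\end{thm}

Compared with (\ref{eq:classical}), the sample size has become $N$ and the dimension has become $\kappa$. No other method avoids this loss. The next theorem also covers bounded mean degree.

\begin{thm}\label{thm:lower}
Let $1\le\nu=n^{o(1)}$, and let $\hat g$ range over all estimators based on the graph.
\begin{enumerate}
\item[(a)] If $\kappa>0$, then $\inf_{\hat g}\sup_{f\in\F}\E\,\D(\hat g,g)\ge c\rho_n$.
\item[(b)] If $\kappa>0$, then $\inf_{\hat g}\sup_{f\in\F}\E\inf_{\iota\in\G}\|\hat g-\iota_*g\|_1\ge cN^{-\alpha/(2\alpha+\kappa)}$.
\item[(c)] If $\kappa<0$, there are two sequences of densities in $\F$, with fixed angular densities at positive distance $\D$, whose graph laws are at total variation distance $o(1)$.
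\end{enumerate}
\end{thm}

Balancing the two terms in (\ref{eq:risk}) gives matching bounds.

\begin{cor}\label{cor:rate}
Let $\kappa>0$ and $\nu/\log n\to\infty$. Then
$$\inf_{\hat g}\sup_{f\in\F}\E\,\D(\hat g,g)\asymp\rho_n=n^{-\alpha\kappa/(2\alpha+\kappa)+o(1)} .$$
The network KDE attains this rate with $h\asymp(\log n/N)^{1/(2\alpha+\kappa)}$, and also with a data-driven bandwidth that does not use $\alpha$. For $1\le q\le\infty$, the minimax risk in $L_q$ up to isometry has the same rate to within a power of $\log n$.
\end{cor}

\begin{cor}\label{cor:test}
Under the same hypotheses, observe independent graphs from $f,f'\in\F$, with angular densities $g,g'$. Some test of $\D(g,g')=0$ against $\D(g,g')\ge C\rho_n$ has both error probabilities at most $2/n$. For every test against $\D(g,g')\ge c\rho_n$, the two worst-case error probabilities add up to at least $1/2$.
\end{cor}

\begin{eg}
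Take $\gamma=5/2$, $T=1/2$ and $\alpha=2$, and ignore factors $n^{o(1)}$. Observed angles give error $n^{-2/5}$ at bandwidth $n^{-1/5}$. The network gives error $n^{-2/9}$ at bandwidth $n^{-1/9}$.
\end{eg}

\section{Implementation}\label{sec:impl}

Assume the hypotheses of Theorem \ref{thm:upper}. Let $V_0$ be the first $\lfloor n/2\rfloor$ nodes and $V_1$ the others. The first two steps below use only edges that meet $V_0$. The third uses edges inside $V_1$. Let $\Lambda=(2Q^2)^{1/a}$. The constants $A,A_1,c_0,L$ come from Lemma \ref{lem:rough}, and $\eta\le1/8$ comes from Lemma \ref{lem:stable}. All depend only on $\gamma,T,Q$. Put $\Gamma=A^2\Lambda$. Choices are made by any fixed rule. If a step cannot be carried out, set every $\hat\theta_i=0$.

\paragraph{Step 1: rough coordinates.}
Let $\hat w_i$ be the number of neighbors of $i$ in $V_0$, divided by $\nu$. Call $j$ \emph{light} if $j\in V_0$ and $\hat w_j\le A\Lambda$. A node $i$ is \emph{close} to a light node $j$ if $i=j$ or if they have at least $c_0\nu$ light common neighbors.

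Choose distinct points $u_j\in\TT$ for the light nodes, such that every closed arc of length $\ell$ contains one of them and, for all light $i,j$,
\begin{equation}\label{eq:admissible}
|u_i-u_j|\le\ell\;\Longrightarrow\;i\text{ is close to }j\;\Longrightarrow\;|u_i-u_j|\le A_1\Gamma\ell .
\end{equation}
For every other node $i$, set $u_i=u_j$ for some light $j$ to which $i$ is close.

\paragraph{Step 2: tables.}
Let $J$ be the largest integer with $2^{-J}\ge n^{-(3+\kappa)/4}$. For $3\le j\le J$ and $H=2^{-j}$, a \emph{frame} of level $j$ is a quadruple $z_1<z_2<z_3<z_4\le z_1+4H$ of multiples of $H$, taken modulo $1$. Its \emph{windows} are the arcs $W_k=[z_k-\eta H,z_k+\eta H]$. Write
$$M=H/\ell,\qquad N_H=NH^\kappa=\nu^2M^\kappa(\log n)^\sigma .$$
For each frame we form \emph{groups} of nodes $i\in V_1$ with $u_i$ in a given window. A \emph{table} is a quadruple $(G_1,G_2,G_3,G_4)$ of groups, one from each window. Given four lists of groups, match as many groups as possible from the first list with distinct groups of the second. Do the same for the third and fourth lists. Every combination of a matched pair $(G_1,G_2)$ with a matched pair $(G_3,G_4)$ is a table. The lists are as follows.

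\begin{itemize}
\item If $b\le a$, pack each window with as many disjoint half-open arcs of length $HN_H^{-1/2}$ as possible. Each arc gives one group: the nodes $i\in V_1$ with $u_i$ in the arc and $\hat w_i\le M^{1/4}$.
\item If $b>a$, groups are single nodes. Put $\zeta=\kappa(1-\kappa)/4$. For each $t=M^{1/2}\Gamma^k\le M^{1/2+\zeta}$, $k=0,1,\ldots$, list the nodes of $V_1$ with $\hat w_i\in[t,\Gamma t)$ in $W_1$ and $W_2$, and those with $\hat w_i\in[M/t,\Gamma M/t)$ in $W_3$ and $W_4$. Form tables for each $t$, and pool them.
\end{itemize}

\paragraph{Step 3: calibration.}
For a table $\tau$, let $v_\tau\in W_1\times\cdots\times W_4$ consist of the rough coordinates of one member of each group. Count the edges between $G_1$ and $G_3$, $G_1$ and $G_4$, $G_2$ and $G_3$, and $G_2$ and $G_4$. Let $Y_\tau$ indicate that these counts are $(1,0,0,1)$, and let $Y'_\tau$ indicate that they are $(0,1,1,0)$.

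Choose an $L$-bi-Lipschitz homeomorphism $\Psi$ of $\TT$ such that, for every frame,
\begin{equation}\label{eq:feasible}
\Big|\sum_\tau\big(Y_\tau-e^{b\lambda(\Psi v_\tau)}Y'_\tau\big)\Big|\le4\sqrt{m\log n},
\end{equation}
where the sum runs over the $m$ tables of that frame and $\Psi$ acts on each coordinate. Finally, set $\hat\theta_i=\Psi(u_i)$.

\section{Proofs}\label{sec:proofs}

An event has \emph{overwhelming probability} if it fails with probability $\OO(n^{-k})$ for every $k$, uniformly over $\F$. We use Chernoff's bounds in the following form. A sum of independent $[0,1]$-valued variables with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$. For $\mu'\ge\mu$, it is at least $2\mu'$ with probability at most $e^{-\mu'/3}$.

By (\ref{eq:tails}), the weight given any angle is stochastically dominated by a variable $w^*$ with $\PP(w^*\ge t)=\min\{1,Qt^{-a}\}$, and $\E w^*<\infty$. Also,
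\begin{equation}\label{eq:block}
\PP(t\le w<\Lambda t\mid\theta)\ge t^{-a}/(2Q)\qquad(1\le t\le\ell^{-3/4}).
\end{equation}

\subsection{Edge probabilities}

For points $x,x'$, abbreviate $d=\dist(x,x')$ and $\s=\s(\theta,\theta')$. Put $y=e^{-r}=(\ell w)^2$, define $y'$ likewise, and let $\ts=(yy'e^d)^{1/2}$.

\begin{lem}\label{lem:odds}
If $w,w'\ge1$, the odds $\omega=p/(1-p)$ satisfy
\begin{equation}\label{eq:odds}
\omega=(\ell ww'/\ts)^b,\qquad|\ts^2-\s^2|\le y^2+y'^2,\qquad\ts\ge\max\{y,y',\s/2\},
\end{equation}
and
\begin{equation}\label{eq:p}
p\asymp\min\big\{1,(\ell ww'/|\theta-\theta'|)^b\big\}.
\end{equation}
For two independent points with density $f\in\F$,
\begin{equation}\label{eq:long}
\E[p\mid\theta,\theta']\le C(\ell/|\theta-\theta'|)^\beta(\log n)^\sigma .
\end{equation}
The two sides of (\ref{eq:long}) have the same order when $|\theta-\theta'|\ge1/4$.
\end{lem}

\begin{proof}
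The formula for $\omega$ restates (\ref{eq:link}). The hyperbolic law of cosines reads
\begin{equation}\label{eq:cosine}
\ts^2+yy'e^{-d}=2yy'\cosh d=y^2+y'^2+(1-y^2)(1-y'^2)\s^2 .
\end{equation}
Since $d\ge|r-r'|$, we have $\ts\ge\max\{y,y'\}$ and $yy'e^{-d}\le\min\{y,y'\}^2$. This gives the bound on $|\ts^2-\s^2|$, and then $\s^2\le3\ts^2$. Since $y,y'\le\ell ww'$, it follows that $\s/2\le\ts\le\s+2\ell ww'$, which proves (\ref{eq:p}).

For (\ref{eq:long}) we may assume that $m=|\theta-\theta'|/\ell\ge1$. Given the angles, (\ref{eq:p}) yields
$$\E p\asymp m^{-b}\int_0^m t^{b-1}\PP(ww'\ge t)\,dt .$$
Domination by two copies of $w^*$ gives $\PP(ww'\ge t)\le Ct^{-a}\log(et)$ for $t\ge1$. The reverse bound holds for $t\le1/\ell$: restrict to $t^{1/4}\le w\le t^{3/4}$ when $t$ is large, and use (\ref{eq:block}) and (\ref{eq:tails}). Integration in the three cases $b<a$, $b>a$ and $b=a$ finishes the proof.
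\end{proof}

\subsection{The embedding}

The hypotheses of Theorem \ref{thm:upper} are in force in this subsection and the next.

\begin{lem}\label{lem:rough}
There are constants $A,A_1,c_0,L$ such that, with overwhelming probability, Step 1 can be carried out and some $L$-bi-Lipschitz homeomorphism $\Theta$ of $\TT$ satisfies
$$A^{-1}w_i\le\hat w_i\le Aw_i,\qquad|\theta_i-\Theta(u_i)|\le C\ell w_i\qquad\text{for all }i.$$
The map $\Theta$ is determined by the positions and the edges that meet $V_0$.
\end{lem}

\begin{proof}
Given $X_i$, the variable $\nu\hat w_i$ is binomial. Its mean is of order $\nu w_i$: integrate (\ref{eq:p}) over the other angle, and compare the other weight with $1$ and with $w^*$. Chernoff's bounds and $\nu/\log n\to\infty$ give the first claim. Consequently, every node of $V_0$ with weight below $\Lambda$ is light, and every light node has weight at most $\Gamma$.

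Now condition on $X_i,X_j$, where $w_j\le\Gamma$, and put $\Delta=|\theta_i-\theta_j|$. If $\Delta\le\ell$, the number of their common neighbors in $V_0$ of weight below $\Lambda$ is binomial with mean at least $2c_0\nu$, for a suitable $c_0$. For any $\Delta$, each angle is at distance at least $\Delta/2$ from $\theta_i$ or from $\theta_j$. So the number of common neighbors in $V_0$ of weight at most $\Gamma$ is binomial with mean at most
$$C\nu\big[(\ell w_i/\Delta)^b+w_i(\ell/\Delta)^b\big]\le C\nu(\ell w_i/\Delta)^b .$$
This is at most $c_0\nu/2$ if $\Delta\ge A_1\ell w_i$ and $A_1$ is large. Hence, with overwhelming probability, for all $i$ and all light $j$,
\begin{equation}\label{eq:close}
|\theta_i-\theta_j|\le\ell\;\Longrightarrow\;i\text{ is close to }j\;\Longrightarrow\;|\theta_i-\theta_j|\le A_1\ell w_i .
\end{equation}
With overwhelming probability, every arc of length $\ell$ also contains the angle of a light node. The true angles are therefore a valid choice in Step 1, and every node is close to a light node.

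Let $(u_j)$ be any valid choice. Light nodes $i,j$ are joined by a chain of at most $2|u_i-u_j|/\ell+2$ steps through light nodes, each of $u$-length at most $\ell$. By (\ref{eq:admissible}) and (\ref{eq:close}), $|\theta_i-\theta_j|\le C(|u_i-u_j|+\ell)$. The same holds with $u$ and $\theta$ exchanged. Define a continuous $F:\TT\to\TT$ by $F(u_j)=\theta_j$ for light $j$, interpolating between consecutive points along shortest arcs. Then
$$c|u-v|-C\ell\le|F(u)-F(v)|\le C|u-v|+C\ell .$$
Choose $t\asymp\ell$, with $1/t$ an integer, so large that $|F(u)-F(v)|\asymp|u-v|$ whenever $|u-v|\ge t$.

Let $\tilde F:\R\to\R$ be a lift of $F$. On the connected set $\{(u,v):t\le v-u\le1-t\}$, the function $\tilde F(v)-\tilde F(u)$ is never an integer. It is $\OO(\ell)$ when $v-u=t$. It therefore lies in $(0,1)$ throughout, or in $(-1,0)$ throughout. Splitting $[0,1]$ at $1/2$ shows that $F$ has degree $\pm1$. The increments of $\tilde F$ between consecutive multiples of $t$ have a common sign and are of order $t$. Linear interpolation at these multiples gives a bi-Lipschitz homeomorphism $\Theta$ within $C\ell$ of $F$. This proves the second claim for light nodes, and (\ref{eq:close}) extends it to all nodes.
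\end{proof}

\begin{lem}\label{lem:tables}
Fix $\eta\in(0,1/8]$. With probability $1-\OO(n^{-2})$, the map $\Theta$ satisfies (\ref{eq:feasible}), and the following holds for every $\Psi$ allowed in Step 3. For each frame there is $v\in W_1\times\cdots\times W_4$ such that
$$|\lambda(\Psi v)-\lambda(\Theta v)|\le C\epsilon H^{-\kappa/2}.$$
Here $C$ may depend on $\eta$.
\end{lem}

\begin{proof}
At every level, $n^{(1-\kappa)/5}\le M\le n$. All nodes in tables have weight at most $CM^{1/2+\zeta}$, and $1/2+\zeta<1-\kappa/2$. Since $\nu=n^{o(1)}$, nodes of such weight satisfy
\begin{equation}\label{eq:located}
\ell w_i=o(HN_H^{-1/2}).
\end{equation}
Let $S(G)=\sum_{i\in G}w_i^b$. We claim that, with overwhelming probability, each frame has $m\asymp N_H$ tables, and each table satisfies
\begin{equation}\label{eq:mass}
S(G_k)S(G_l)\asymp M^b\qquad(k\in\{1,2\},\ l\in\{3,4\}).
\end{equation}

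Each set of nodes used in Step 2 is defined by an arc for $u_i$ and a range for $\hat w_i$. By Lemma \ref{lem:rough} and (\ref{eq:located}), it lies between two sets defined by an arc of comparable length for $\theta_i$ and a range for $w_i$ whose endpoints are changed by a factor $A$. The new arcs can be given endpoints in $n^{-1}\Z$. So it suffices to apply Chernoff's bounds to polynomially many fixed subsets of $\HH$.

Suppose $b\le a$. There are of order $N_H^{1/2}$ groups in each window. By (\ref{eq:tails}) and (\ref{eq:block}), the conditional mean of $w^b1\{w\le A^{\pm1}M^{1/4}\}$ is of order $(\log n)^{\sigma/2}$. Both sums that bound $S(G)$ thus have mean of order
$$nHN_H^{-1/2}(\log n)^{\sigma/2}=M^{b/2}.$$
Their terms are at most $CM^{b/4}$, so the claim follows.

Suppose $b>a$. Then (\ref{eq:mass}) is immediate. For a given $t$, the first two lists have sizes of order $nHt^{-a}$, and the last two have sizes of order $nH(M/t)^{-a}$. Chernoff's bounds apply because $a(1/2+\zeta)<1$, which makes these sizes at least a power of $n$. Each $t$ contributes of order $(nH)^2M^{-a}$ tables, and there are of order $\log n$ values of $t$. This proves the claim.

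Condition on the positions and on the edges that meet $V_0$, assuming the events above. This fixes $\Theta$ and the tables. The edges inside $V_1$ remain independent. Distinct tables of one frame involve disjoint sets of node pairs, so these tables are independent.

For a table $\tau$, let $\omega_{kl}$ be the sum of the odds over $G_k\times G_l$. Every member of $G_k$ has its angle within $CHN_H^{-1/2}$ of $\Theta(v_{\tau,k})$, and the four points of $\Theta v_\tau$ are at mutual distances of order $H$. By (\ref{eq:odds}), (\ref{eq:located}), (\ref{eq:mass}) and $y\le\ell w$,
$$\omega_{kl}=\frac{\ell^bS(G_k)S(G_l)}{\s(\Theta v_{\tau,k},\Theta v_{\tau,l})^b}\big(1+\OO(N_H^{-1/2})\big)\asymp1 .$$
Let $\Pi$ be the probability that all four counts vanish. Then $\Pi\ge\exp(-\sum\omega_{kl})\ge c$, and we have the exact identities
$$\E Y_\tau=\Pi\,\omega_{13}\omega_{24},\qquad\E Y'_\tau=\Pi\,\omega_{14}\omega_{23}.$$
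The factors $S(G_k)$ cancel in the ratio. Hence $\E Y'_\tau\ge c$ and
$$\E\big[Y_\tau-e^{b\lambda(\Theta v_\tau)}Y'_\tau\big]=\OO(N_H^{-1/2}).$$

For $\Psi=\Theta$, the sum in (\ref{eq:feasible}) thus has mean $\OO(\sqrt m)$ and independent terms in $[-1,1]$. By Hoeffding's inequality, it deviates from its mean by more than $3\sqrt{m\log n}$ with probability at most $2n^{-9/2}$. There are $\OO(n)$ frames, so $\Theta$ satisfies (\ref{eq:feasible}) with the stated probability. Also $\sum_\tau Y'_\tau\ge cm$ for all frames, with overwhelming probability.

For any other allowed $\Psi$, subtraction gives
$$\Big|\sum_\tau Y'_\tau\big(e^{b\lambda(\Psi v_\tau)}-e^{b\lambda(\Theta v_\tau)}\big)\Big|\le8\sqrt{m\log n}.$$
All these values of $\lambda$ are bounded, because both maps are bi-Lipschitz. By the mean value theorem, a convex combination of the numbers $\lambda(\Psi v_\tau)-\lambda(\Theta v_\tau)$ is $\OO(\sqrt{\log n/m})=\OO(\epsilon H^{-\kappa/2})$. The product of the windows is connected, so this value is attained at some $v$.
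\end{proof}

The next lemma is deterministic. It turns agreement of cross-ratios at unspecified points of the windows into agreement of the maps.

\begin{lem}\label{lem:stable}
Given $L$ and $\kappa\in(0,1)$, there are $\eta\in(0,1/8]$, a constant $C$ and a compact subset of $\G$ with the following property. Let $\varepsilon>0$ and $J\ge3$, and let $\Theta,\Psi$ be $L$-bi-Lipschitz homeomorphisms of $\TT$. Suppose that for each frame of level $3\le j\le J$ there is $v\in W_1\times\cdots\times W_4$ with
$$|\lambda(\Psi v)-\lambda(\Theta v)|\le\varepsilon H^{-\kappa/2}.$$
Then, for some $\iota$ in that compact set, $\Psi=\iota\Theta+E$, where $E:\TT\to\R$ vanishes at $0$ and
$$|E(u)-E(u')|\le C\,\Omega(|u-u'|),\qquad\Omega(t)=\varepsilon t^{1-\kappa/2}+(2^{-J}t)^{1/2}.$$
\end{lem}

\begin{proof}
Constants in this proof do not depend on $\eta$. Choose $\iota$ so that $\iota\Theta=\Psi$ at $0,1/8,1/4$. Both image triples are separated, so $\iota$ lies in a compact set depending only on $L$. Replace $\Theta$ by $\iota\Theta$ and enlarge $L$. The two maps now have the same orientation, and after a reflection we may regard them as increasing maps of $\R$ that agree at $0$. Then $E=\Psi-\Theta$ is periodic and Lipschitz, so
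$$B=\sup_{u\ne u'}\frac{|E(u)-E(u')|}{\Omega(|u-u'|)}<\infty .$$
Let $\xi_j$ be the maximum of $|\lambda(\Psi z)-\lambda(\Theta z)|$ over frames $z$ of level $j$, and let $\Xi_j=\xi_3+\cdots+\xi_j$.

\emph{From windows to frames.} Let $F(x)=\log\sin\pi x$. The difference $\lambda(\Psi v)-\lambda(\Theta v)$ is a signed sum of four terms
$$F(x+D)-F(x)=D\int_0^1F'(x+tD)\,dt,\qquad x=\Theta(v_l)-\Theta(v_k),\quad D=E(v_l)-E(v_k).$$
The arguments of $F$ stay in $[cH,1-c]$, where $|F'|\le C/H$ and $|F''|\le C/H^2$. We have $|D|\le CB\Omega(H)$. When $v$ is replaced by $z$, the number $D$ changes by at most $2B\Omega(\eta H)\le2B\sqrt\eta\,\Omega(H)$, and the arguments change by at most $C\eta H$. Therefore
$$\xi_j\le(1+C\sqrt\eta B)\,\Omega(H)/H .$$
The ratio $\Omega(H)/H$ grows by a factor of at least $2^{\kappa/2}$ from one level to the next. Hence
\begin{equation}\label{eq:Xi}
\Xi_j\le C(1+\sqrt\eta B)\,\Omega(H)/H .
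\end{equation}

\emph{From frames to increments.} We show that, for $3\le j\le J$ and $u\in H\Z$,
\begin{equation}\label{eq:increment}
|E(u+H)-E(u)|\le CH\,\Xi_j .
\end{equation}
On ordered quadruples whose four gaps are bounded below, the partial derivatives of $\lambda$ are bounded, and $\partial\lambda/\partial t_4$ has constant sign and is bounded away from zero. Start from the three points where $E=0$ and move around the circle one point at a time. This gives $|E|\le C\xi_3$ on $\frac18\Z$.

Fix a dyadic interval $I_0$ of length $1/4$. On $I_0$ define $P=\tan\pi(\Theta-\theta_0)$, where $\theta_0$ is the midpoint of $\Theta(I_0)$. Define $\tilde P$ from $\Psi$ in the same way. Both image arcs have length at most $1-c$, so $P$ and $\tilde P$ are bounded and bi-Lipschitz. They differ by at most $C\xi_3$ at the endpoints and midpoint of $I_0$. Since $\tan x-\tan x'=\sin(x-x')/(\cos x\cos x')$, cross-ratios of values of $\Theta$ can be computed from differences of values of $P$.

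For a dyadic $I\subset I_0$ with left and right halves $I_-,I_+$, put $q(I)=\log(|P(I_-)|/|P(I_+)|)$. Let $\lambda_\pm$ be the value of $\lambda$ on the $\Theta$-image of the frame made of the endpoints of $I$, its midpoint and the midpoint of $I_\pm$. Identity (\ref{eq:ptolemy}) gives
$$q(I_-)=\log(e^{-\lambda_-}-1)+\log(1+e^{q(I)}),\qquad
-q(I_+)=\log(e^{-\lambda_+}-1)+\log(1+e^{-q(I)}).$$
The same identities hold for the quantities $\tilde q$ defined from $\tilde P$. All values of $\lambda_\pm$ lie in a compact subset of $(-\infty,0)$. All values of $q$ and $\tilde q$ lie in a bounded interval, on which $\log(1+e^{\pm q})$ has Lipschitz constant $1-c<1$.

Let $d_j$ be the maximum of $|q(I)-\tilde q(I)|$ over intervals whose halves have length $2^{-j}$. Then
$$d_3\le C\xi_3,\qquad d_{j+1}\le(1-c)d_j+C\xi_{j+1},$$
and so $d_3+\cdots+d_j\le C\Xi_j$. Since $\log|P(I_\pm)|=\log|P(I)|-\log(1+e^{\pm q(I)})$, the logarithms of $|P(I)|$ and $|\tilde P(I)|$ differ by at most $C\Xi_j$ when $I$ has length $H$. These lengths are $\OO(H)$, so they differ by at most $CH\Xi_j$. Summing shows that $|P-\tilde P|\le C\Xi_j$ on $I_0\cap H\Z$. The first two derivatives of $\arctan$ are bounded, so the last two estimates imply (\ref{eq:increment}).

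\emph{Closing the bound.} By (\ref{eq:Xi}) and (\ref{eq:increment}), the increment of $E$ over a dyadic interval of level $3\le j\le J$ is at most $C(1+\sqrt\eta B)\Omega(2^{-j})$. This also holds for $j>J$, where the increment is at most $C2^{-j}\le C\Omega(2^{-j})$. Apart from its endpoints, an arc of length $t$ is a union of dyadic intervals of lengths $2^{-j}\le\min\{t,1/8\}$, with boundedly many of each length. Summing the geometric series gives $B\le C(1+\sqrt\eta B)$. Choose $\eta$ so that $C\sqrt\eta\le1/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

Take $L$ from Lemma \ref{lem:rough} and $\eta$ from Lemma \ref{lem:stable}. By Lemma \ref{lem:tables}, the hypothesis of Lemma \ref{lem:stable} holds with $\varepsilon=C\epsilon$. Put $\phi=\Psi\circ(\iota\Theta)^{-1}$, so that $e=E\circ(\iota\Theta)^{-1}$. Since $\hat\theta_i=\phi(\iota\Theta u_i)$, Lemma \ref{lem:rough} gives $|\hat\theta_i-\phi(\iota\theta_i)|\le C\ell w_i$. For $H\ge n^{-1/2}$,
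$$\epsilon^2H^{1-\kappa}\ge n^{-(1+\kappa)/2-o(1)}\ge2^{-J},$$
so $\Omega(H)\le C\epsilon H^{1-\kappa/2}$. This proves (a).

For (b) we need two facts about the sample. They hold with probability $1-\OO(n^{-2})$, for all $h\in[n^{-1/2},1/4]$, all $z\in\TT$ and all arcs $I$ of length at most $Ch$:
\begin{align}
\Big|\frac1n\#\{i:\theta_i\in I\}-\int_Ig\Big|&\le C\sqrt{h\log n/n},\label{eq:arcs}\\
\sum_i\min\{1,\ell w_i/h\}\,1\{|\theta_i-z|\le C(h+\ell w_i)\}&\le C\nu .\label{eq:hubs}
\end{align}
By monotonicity, it suffices to treat dyadic $h$, with centers and endpoints in $n^{-1}\Z$. Then (\ref{eq:arcs}) is Bernstein's inequality. The terms in (\ref{eq:hubs}) lie in $[0,1]$ and increase with $w_i$. Each has mean at most $C\,\E[\min\{1,\ell w^*/h\}(h+\ell w^*)]\le C\ell$, so Chernoff's bound applies.

Fix $x$, and put $\vartheta_i=\iota\theta_i$ and $x_0=\phi^{-1}(x)$. We pass from $\hat g_h(x)$ to $\iota_*g(x)$ in four steps.

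First, replace $\hat\theta_i$ by $\phi(\vartheta_i)$. The $i$th kernel value changes by at most $Ch^{-1}\min\{1,\ell w_i/h\}$. It does not change unless $|\theta_i-\iota^{-1}x_0|\le C(h+\ell w_i)$. By (\ref{eq:hubs}), the estimate changes by at most $C\nu/(nh)$.

Second, replace $K_h(x-\phi(\vartheta_i))$ by $K_h(x_0-\vartheta_i)$. Both vanish unless $|\vartheta_i-x_0|\le Ch$, which by (\ref{eq:arcs}) happens for $\OO(nh)$ nodes. For these nodes the arguments differ by $|e(x_0)-e(\vartheta_i)|\le C\epsilon h^{1-\kappa/2}$. The estimate changes by at most $C\epsilon h^{-\kappa/2}$.

Third, we now have the ordinary KDE of the $\vartheta_i$ at $x_0$. Although $\iota$ is random, it maps arcs to arcs of comparable length, so (\ref{eq:arcs}) holds for the $\vartheta_i$ and $\iota_*g$. Integration by parts shows that this KDE is within $C\sqrt{\log n/(nh)}$ of $(K_h*\iota_*g)(x_0)$. Since $\iota$ lies in a compact set, $\|\iota_*g\|_{C^\alpha}\le C$. By Taylor's formula the convolution is within $Ch^\alpha$ of $\iota_*g(x_0)$.

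Fourth, $|x-x_0|\le C\epsilon$ and $\iota_*g$ is Lipschitz, so $|\iota_*g(x_0)-\iota_*g(x)|\le C\epsilon$.

For $h\ge n^{-1/2}$ we have $\nu^2\le nh$ and $Nh^\kappa\le nh$. Each of the errors is therefore at most the right side of (\ref{eq:risk}). \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Fix $w_0>1$ with $w_0^{2a}\le Q$. Let $Z$ have tail $\PP(Z\ge t)=t^{-a}$ on $[1,\infty)$, conditioned on $Z\le\ell^{-4/5}$. Let $f_0$ be the law with uniform angle and independent weight $w_0Z$.

Consider increasing diffeomorphisms $\phi$ of $\TT$ with
\begin{equation}\label{eq:phi}
|\phi'-1|\le\delta,\qquad|\phi''|\le\delta/h,\qquad|\phi'''|\le\delta/h^2,
\end{equation}
where $h\le1$ and $\sqrt\ell\le\delta\le\delta_0$ for a small constant $\delta_0$. In the coordinates given by angle and weight, define
$$\Phi(\theta,w)=\big(\phi(\theta),\,w\sqrt{\phi'(\theta)}\big),\qquad f_\phi=\Phi_*f_0 .$$
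Under $f_\phi$, the weight given the angle is $Z$ times a number in $[1,w_0^2]$. So $f_\phi$ satisfies (\ref{eq:tails}). Its angular density is $g_\phi=(\phi^{-1})'$. Write $P_0$ and $P_\phi$ for the graph laws. Put $p_\phi(x,x')=p(\Phi x,\Phi x')$ and
$$\chi_\phi=\frac{(p_\phi-p)^2}{p(1-p)} .$$

\begin{lem}\label{lem:info}
Let $\beta_*=\min\{\beta,5/2\}$. For independent $X,X'$ with density $f_0$, and every value $\theta$ of the angle of $X$,
$$\E[\chi_\phi(X,X')\mid\theta]\le C\delta^2\ell^{\beta_*}h^{1-\beta_*}(\log n)^\sigma .$$
Moreover, $\chi_\phi\le C\delta^2p$ for pairs at hyperbolic distance at least $1$.
\end{lem}

\begin{proof}
Let $\Delta=|\theta-\theta'|$, $\mu=\phi'(\theta)$ and $\mu'=\phi'(\theta')$. Let $\bar\mu$ be the mean of $\phi'$ on the shorter arc between the two angles. With $S(t)=\log(\sin(\pi t)/(\pi t))$,
$$D:=\log\frac{\s(\phi\theta,\phi\theta')}{\s(\theta,\theta')\sqrt{\mu\mu'}}
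=\log\frac{\bar\mu}{\sqrt{\mu\mu'}}+S(\bar\mu\Delta)-S(\Delta).$$
Since $|S'(t)|\le Ct$ on $[0,3/4]$, the last difference is $\OO(\delta\Delta^2)$. The first term is $\OO(\delta)$. It is also $\OO(\delta\Delta^2/h^2)$, because the trapezoid rule gives $|\bar\mu-(\mu+\mu')/2|\le\delta\Delta^2/h^2$, while $(\mu+\mu')/2-\sqrt{\mu\mu'}\le C(\mu-\mu')^2$. Hence
$$|D|\le C\delta\min\{1,\Delta/h\}^2 .$$

The map $\Phi$ multiplies $y$, $y'$ and $\s^2$ by $\mu$, $\mu'$ and $\mu\mu'e^{2D}$. Let $d_\phi=\dist(\Phi x,\Phi x')$ and $\bar y=\max\{y,y'\}$. By (\ref{eq:cosine}),
$$2yy'\cosh d_\phi=y^2\mu/\mu'+y'^2\mu'/\mu+(1-\mu^2y^2)(1-\mu'^2y'^2)\s^2e^{2D}.$$
Comparing this with (\ref{eq:cosine}) and using (\ref{eq:odds}), we get
$$\Big|\frac{\cosh d_\phi}{\cosh d}-1\Big|\le C\varrho,\qquad\varrho=|D|+\delta\bar y^2/\ts^2\le C\delta .$$
If $d\ge1$, this gives $|d_\phi-d|\le C\varrho$. If $d<1$, it gives $(d_\phi-d)^2\le2|\cosh d_\phi-\cosh d|\le C\delta$. In both cases the log-odds change by a bounded amount, so $\chi_\phi\le Cp(1-p)(d_\phi-d)^2$. The last assertion of the lemma follows. For the expectation there are three contributions.

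By (\ref{eq:long}), the term $D^2$ contributes at most
$$C\delta^2(\log n)^\sigma\int_0^{1/2}\min\{1,\Delta/h\}^4(\ell/\Delta)^{\beta_*}\,d\Delta\le C\delta^2\ell^{\beta_*}h^{1-\beta_*}(\log n)^\sigma .$$

For the term $\delta^2\bar y^4/\ts^4$, let $\bar w=\max\{w,w'\}$. By (\ref{eq:odds}) and $b>1$, we have $1-p\le\ts/(\ell\bar w)$ and $\int\ts^{-3}d\theta'\le C\bar y^{-2}$. The contribution is thus at most $C\delta^2\E(\ell\bar w)^3$. This is at most $C\delta^2\ell^{\beta_*}$, because $\bar w\le1/\ell$ and $\PP(\bar w\ge t)\le Ct^{-\beta_*}$.

Finally, $d<1$ forces $\s\le C\ell^2ww'$, an event of probability at most $C\ell^2$. On it, $1-p\le C\ell^b$. The contribution is at most $C\delta\ell^{2+b}\le C\delta^2\ell^{\beta_*}$, since $\delta\ge\sqrt\ell$.
\end{proof}

Generate both graphs from the same sample of $f_0$, applying $\Phi$ for one of them. Kullback--Leibler divergence is convex, and for Bernoulli laws it is at most the $\chi^2$-divergence. Therefore
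\begin{equation}\label{eq:KL}
\mathrm{KL}(P_\phi\|P_0)\le Cn^2\delta^2\ell^{\beta_*}h^{1-\beta_*}(\log n)^\sigma .
\end{equation}

\paragraph{Part (a).}
Here $\beta_*=\beta$. Fix a nonzero smooth $\psi$, supported in $(0,1)$, whose first three derivatives are bounded by $1$. Take $h\asymp(\log n/N)^{1/(2\alpha+\kappa)}$ with $1/h$ an integer, and $\delta=c_1h^\alpha$ with $c_1$ a small constant. Then $\delta\ge\sqrt\ell$, because $\kappa<1$. Let
$$\phi_k(\theta)=\theta+\delta h\,\psi(\theta/h-k)$$
on $I_k=[kh,(k+1)h]$, and let $\phi_k$ be the identity elsewhere. These maps satisfy (\ref{eq:phi}). The $j$th derivative of $\log g_{\phi_k}$ is $\OO(\delta h^{-j})$, so $f_{\phi_k}\in\F$ when $c_1$ is small.

We check that
\begin{equation}\label{eq:separated}
\D(g_{\phi_k},1)\ge c\delta .
\end{equation}
Every $\iota_*1$ is a Poisson kernel. If its logarithm is within $\delta$ of $\log g_{\phi_k}$, that logarithm is $\OO(\delta)$. The pole is then within $\OO(\delta)$ of the center of the unit disk, and the logarithm oscillates by $\OO(\delta h)$ on $I_k$. But $\log g_{\phi_k}$ oscillates there by at least $c\delta$. This proves (\ref{eq:separated}).

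Select $m=\lfloor h^{-1/5}\rfloor$ of the arcs $I_k$, at mutual distances at least $1/(2m)$. Let $\bar P$ be the average of the corresponding laws $P_{\phi_k}$. We show that
\begin{equation}\label{eq:TV}
\mathrm{TV}(\bar P,P_0)\le1/2 .
\end{equation}
Draw $X_1,\ldots,X_n$ from $f_0$. Given these points, let $\mathcal L_k$ be the likelihood ratio of the graph with edge probabilities $p_{\phi_k}$ to the graph with edge probabilities $p$. Let $\E_0$ denote conditional expectation under the latter. Then
$$\E_0\mathcal L_k\mathcal L_l=\prod_{i<j}\Big(1+\frac{(p_{\phi_k}-p)(p_{\phi_l}-p)}{p(1-p)}(X_i,X_j)\Big).$$

For $k=l$ the product is at most $e^{S_k}$, where $S_k=\sum_{i<j}\chi_{\phi_k}(X_i,X_j)$. Only pairs with an angle in $I_k$ contribute, so Lemma \ref{lem:info} gives $\E S_k\le C\delta^2Nh^\kappa\le Cc_1^2\log n$. Call $k$ \emph{good} if $S_k\le\frac12\log m$. Since $\log m\asymp\log n$, Markov's inequality bounds the expected fraction of indices that are not good by $Cc_1^2$.

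For $k\ne l$, only pairs with one angle in $I_k$ and the other in $I_l$ contribute. They have $d\ge1$, since $e^d=\ts^2/(yy')\ge cm^{-2}\ell^{-4/5}$. By Lemma \ref{lem:info} the product is at most $e^{S'}$, where $S'=C\delta^2\sum p(X_i,X_j)$ and the sum is over all pairs lying in two different selected arcs. By (\ref{eq:long}),
$$\E S'\le C\delta^2(nmh)^2(\ell m)^\beta(\log n)^\sigma=C\delta^2Nh^\kappa\,h^\beta m^{2+\beta}\le Ch^{1/5}\log n\to0 .$$
Consequently
$$\E_0\Big(\frac1m\sum_{k\text{ good}}(\mathcal L_k-1)\Big)^2\le m^{-1/2}+e^{S'}-1,$$
which tends to zero in probability. The conditional total variation distance is at most the square root of this quantity plus the fraction of indices that are not good, and it is at most $1$. Averaging over the points gives $\mathrm{TV}(\bar P,P_0)\le Cc_1^2+o(1)$. This proves (\ref{eq:TV}) for small $c_1$.

Given $\hat g$, consider the test that rejects $P_0$ when $\D(\hat g,1)\ge c\delta/2$, with $c$ as in (\ref{eq:separated}). By (\ref{eq:TV}), it errs with probability at least $1/4$ under $P_0$ or under some $P_{\phi_k}$. By (\ref{eq:separated}), every error entails a loss of at least $c\delta/2\asymp\rho_n$.

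\paragraph{Part (b).}
Now take $h=1/m\asymp N^{-1/(2\alpha+\kappa)}$ and $\delta=c_1h^\alpha$. For $\tau\in\{0,1\}^m$, let $\phi_\tau$ equal $\phi_k$ on $I_k$ if $\tau_k=1$, and the identity on $I_k$ otherwise. As before, $f_{\phi_\tau}\in\F$. Write $g_\tau$ for its angular density. Then
$$\|g_\tau-g_{\tau'}\|_1=\delta h\|\psi'\|_1\,\#\{k:\tau_k\ne\tau'_k\}.$$
If $\tau$ is uniform, (\ref{eq:KL}) bounds its mutual information $\mathcal I$ with the graph by $Cc_1^2m$.

Say that a function $\hat g$ \emph{fits} $\tau$ if $\inf_\iota\|\hat g-\iota_*g_\tau\|_1<c_2\delta$, where $c_2=\|\psi'\|_1/24$. Suppose that it fits both $\tau_0$ and $\tau$. Push-forwards are $L_1$-isometries, so $\|g_\tau-\iota_*g_{\tau_0}\|_1<2c_2\delta$ for some $\iota$. This forces $\|\iota_*1-1\|_1\le1$, so $\iota$ lies in a fixed compact subset of the three-dimensional group $\G$. On that subset, $\iota\mapsto\iota_*g_{\tau_0}$ is $C$-Lipschitz into $L_1$, because $g_{\tau_0}$ is $C$-Lipschitz. Hence all such $g_\tau$ lie in $\OO(\delta^{-3})$ balls of radius $3c_2\delta$.

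Two indices in one ball differ in at most $m/4$ places. By Hoeffding's inequality, a fixed function therefore fits a uniform $\tau$ with probability at most $\pi_0=C\delta^{-3}e^{-m/8}\le e^{-m/9}$. The generalized Fano inequality \cite{CGZ} states that an estimator then fits $\tau$ with probability at most $(\mathcal I+\log2)/\log(1/\pi_0)$. This is at most $1/2$ for small $c_1$, which proves (b).

\paragraph{Part (c).}
Take $\phi(\theta)=\theta+\delta_1\sin4\pi\theta$ with a small constant $\delta_1>0$, and $h=1$. Then $f_0,f_\phi\in\F$. Since $\beta_*>2$ and $\nu=n^{o(1)}$, the right side of (\ref{eq:KL}) tends to zero. By Pinsker's inequality, so does the total variation distance. The density $g_\phi$ is nonconstant and has period $1/2$, so it is not a Poisson kernel. The logarithms of the Poisson kernels form a closed set in the supremum norm. Hence $\D(g_\phi,1)>0$. \qed

\subsection{Proofs of the corollaries}

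\begin{proof}[Proof of Corollary \ref{cor:rate}]
Let $h_*$ be the largest dyadic $h$ with $h^\alpha\le\epsilon h^{-\kappa/2}$. Then $h_*\asymp(\log n/N)^{1/(2\alpha+\kappa)}$, and $h_*$ lies in $[n^{-1/2},1/4]$. On the event of Theorem \ref{thm:upper}, $\|\hat g_{h_*}-\iota_*g\|_\infty\le C\rho_n$. Since $\iota_*g\ge c$, also $\D(\hat g_{h_*},g)\le C\rho_n$. The complementary event contributes at most $1/n$ to the risk. Theorem \ref{thm:lower}(a) gives the matching lower bound.

For the $L_q$ risk, the complementary event contributes at most $C/(nh_*)=o(\rho_n)$. The lower bound follows from Theorem \ref{thm:lower}(b) and $\|\cdot\|_q\ge\|\cdot\|_1$.

For adaptation we use Lepski's rule \cite{Lepski}. Let $C_0$ be the constant in (\ref{eq:risk}), and consider only dyadic bandwidths in $[n^{-1/2},1/4]$. Let $\hat h$ be the largest $h$ such that
$$\|\hat g_h-\hat g_{h'}\|_\infty\le4C_0\epsilon\,h'^{-\kappa/2}\qquad\text{for all }h'\le h .$$
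On the event of Theorem \ref{thm:upper}, one $\iota$ serves for all bandwidths, so $h_*$ satisfies this condition. Thus $\hat h\ge h_*$, and $\|\hat g_{\hat h}-\iota_*g\|_\infty\le6C_0\epsilon h_*^{-\kappa/2}\le C\rho_n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:test}]
With probability at least $1-2/n$, both network KDEs have loss at most $C_1\rho_n$, for a constant $C_1$. Reject when their distance $\D$ exceeds $2C_1\rho_n$. By the triangle inequality, this test is correct on that event under the null hypothesis and whenever $\D(g,g')\ge5C_1\rho_n$.

For the converse, draw the first graph from $P_0$ and the second from $P_0$ or from $\bar P$, and apply (\ref{eq:separated}) and (\ref{eq:TV}).
\end{proof}

\section{Conclusion}

For the angular density of a scale-free hyperbolic network, embedding followed by kernel smoothing is minimax, given a suitable embedding. Its accuracy and its bandwidth are set by the number of long edges rather than by the number of nodes. The loss relative to observed points comes from allowing the radial law to depend on the angle, and the lower bound needs only a smooth shift of one exponential radial profile.

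The results have limits. The upper bound assumes that the mean degree grows faster than $\log n$, so that every node can be located, although the lower bounds also hold at bounded degree. The estimator uses $\gamma,T,\nu,Q$ and is defined by two feasibility problems, for which we claim no bound on running time. The radial law is not estimated, and the boundary case $\kappa=0$ is not treated.

The lower bound uses the fact that every diffeomorphism of the circle is conformal. The conformal diffeomorphisms of a higher-dimensional sphere are all M\"obius transformations. It is therefore natural to ask whether networks in hyperbolic spaces of dimension at least three permit the classical rate.

\end{document}
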